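# Generic Learning Rates Act as Information in Routing Games with Arbitrary Exogenous Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study distributed stochastic mirror descent in a routing game whose congestion functions change from day to day. The sequence of congestion functions is bounded and fixed in advance. We assume no stationarity and no bound on its variation. Population $m$ uses a bounded Bregman divergence, unbiased loss estimates with bounded variance, and learning rates $\theta_m t^{-\alpha_m}$. We show that the exponent $\alpha_m$ acts as information. On the epoch $[T,2T)$, consider the Bayesian game in which a day is drawn at random and population $m$ is told which block of about $T^{\alpha_m}$ days contains it. For almost every choice of exponents, the potential of the play approaches the equilibrium potential of this game, almost surely, outside a set of epochs of density zero. For Lipschitz costs, so do the daily travel times, in mean square. Neither exceptional set can be removed.**

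**Averaged over the exponents, the error in the potential is $\mathcal O(\ln\ln T/\ln T)$, and this rate is attained on two parallel links. For $\mu$-strongly monotone, $L$-Lipschitz costs, which need not have a potential, the averaged mean squared error in the edge flows is $\mathcal O((\ln T)^{-\gamma})$ for every $\gamma<\frac2\pi\arcsin\frac\mu L$. Over general convex strategy sets, no exponent above this threshold holds uniformly in the dimension.**

## I. INTRODUCTION

The Wardrop equilibrium [18] is the usual prediction of how selfish traffic spreads over a network, and a main argument in its favor is that simple learning rules find it. Blum et al. [2] established this for no-regret algorithms. Krichene et al. [11] considered populations that run stochastic mirror descent, each with its own Bregman divergence and its own learning rates $\eta^m_t=\theta_mt^{-\alpha_m}$. They proved that the expected potential converges to its minimum even when the losses are perturbed, as long as the perturbations have zero conditional mean. In that result the exponents $\alpha_m$ affect the speed of convergence, but not the limit.

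Weather and incidents are among the perturbations that motivate this model, and such perturbations persist: a storm lasts for days, road works for months. Two kinds of results allow for persistence. The first keeps a fixed objective and lets the noise be a mixing or Markov process [6], [14]. The second lets the game itself change, but slowly. Duvocelle et al. [7] prove that mirror descent converges if the games settle to a strictly monotone limit, and that it tracks the daily equilibria of strongly monotone games if their total drift is sublinear. Yan et al. [21], Zhang et al. [23] and Anagnostides et al. [1] give further bounds in terms of measures of non-stationarity, which are informative when these measures grow sublinearly. When conditions fluctuate on many time scales, the learners need neither converge nor track. To our knowledge, no previous result says what they do.

In this article, we answer this question in the learning model of [11], for every bounded sequence of congestion functions that is fixed in advance. Cut the epoch $[T,2T)$ into blocks of about $T^{\alpha_m}$ days for population $m$. Draw a day at random, and tell each population which of its blocks contains that day. This defines a Bayesian routing game in which faster learners are better informed. Its equilibrium does not depend on the divergences, the constants $\theta_m$ or the measurement noise. It is also clairvoyant, since it uses the conditions on all days of a block, including future ones. We prove that the learners, who see only past losses, nevertheless reproduce it.

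1. For convex potentials, the expected error in the potential, averaged over exponents bounded away from $0$ and $1$, is $\mathcal O(\ln\ln T/\ln T)$. For separable Lipschitz costs, the same bound holds for the mean squared error in the daily travel times (Theorem 1).
2. For $\mu$-strongly monotone, $L$-Lipschitz costs, with or without a potential, the corresponding bound for the daily edge flows is $\mathcal O((\ln T)^{-\gamma})$, for every $\gamma<\frac2\pi\arcsin\frac\mu L$ (Theorem 2).
3. In both cases, for almost every vector of exponents, the error tends to zero almost surely along a set of epochs of density one (Corollary 1).
4. The rate for the potential is attained on two links, where the exceptional exponents and epochs also occur (Theorem 3). The arcsine threshold is attained on Euclidean balls whose dimension grows with $T$ (Theorem 4).

Bayesian routing games with unequally informed populations are studied by Wu et al. [20], who take the information structure as given. Learning has been analyzed when players observe their types [9], or share a public belief about a fixed unknown state [19]. Here nobody receives a signal, and the information structure is produced by the learning rates. Separated learning rates were used by Leslie and Collins [12] for a different purpose, to obtain convergence in fixed games.

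Our proofs borrow several ideas. The regret bound on a block is that of [11]. The observation that a bounded sequence can be irregular on only a few time scales underlies the prediction results of Drucker [5] and Qiao and Valiant [16], and the swap regret algorithms of Dagan et al. [4] and Peng and Rubinstein [15]. In a game, however, the losses depend on the learning rates, so there is no single loss sequence to which it applies. We apply it to a chain of Bayesian equilibria. Without a potential, this requires a nonlinear, constrained counterpart of Feischl's relaxed quasi-orthogonality of linear Galerkin solutions [8]. We prove one with the optimal exponent (Lemma 2), using a multiplier in the spirit of Zames and Falb [22].

Section II defines the model and the Bayesian game. Section III places the play between two information structures. Section IV proves the convergence results, and Section V gives an example and the lower bounds.

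## II. THE ROUTING GAME AND THE LEARNING MODEL

A finite set $\mathcal M$ of populations shares a directed graph with edge set $E$. Population $m$ spreads its mass over its paths by choosing a point $x_m$ of a scaled simplex $\mathcal X_m$. Let $\mathcal X=\times_m\mathcal X_m$, and let $M$ be the edge-path incidence matrix, so that $y=Mx$ is the edge flow. On day $t$, the travel times on the edges are given by a continuous map $c^{(t)}$, and the path losses are

$$\ell^{(t)}(x)=M^\top c^{(t)}(Mx).$$

We call the sequence $(c^{(t)})$ the *weather*. The costs are *separable* if each $c_e^{(t)}$ is a nondecreasing function of $y_e$ alone. In that case $\ell^{(t)}$ is the gradient of the convex potential $f^{(t)}(x)=\sum_e\int_0^{(Mx)_e}c^{(t)}_e(u)\,du$. When edges interact, as at junctions, a potential need not exist [17].

Our upper bounds hold in the *general model*, in which the $\mathcal X_m$ are any compact convex sets in Euclidean spaces and $M$ is any linear map.

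### A. Learning model

On day $t\ge1$, population $m$ plays $x_m^{(t)}$, observes a vector $\hat\ell_m^{(t)}$, and sets

$$x_m^{(t+1)}=\operatorname*{arg\,min}_{u\in\mathcal X_m}\ \langle\hat\ell_m^{(t)},u\rangle+\frac1{\eta^m_t}D_{\psi_m}(u,x_m^{(t)}),\qquad \eta_t^m=\theta_mt^{-\alpha_m}.\tag{1}$$

Here $\theta_m>0$, $\alpha_m\in(0,1)$, and $D_{\psi_m}(u,v)=\psi_m(u)-\psi_m(v)-\langle\nabla\psi_m(v),u-v\rangle$ for a differentiable function $\psi_m$. Let $(\mathcal F_t)$ be the filtration generated by the initial point and the observations.

*Assumption 1:* For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, constants $D,G$, and all $m$ and $t$:

(i) $\frac12\|u-v\|^2\le D_{\psi_m}(u,v)\le D$ on $\mathcal X_m$;

(ii) the weather is deterministic, and $\|\ell_m^{(t)}(x)\|_*\le G$ on $\mathcal X$;

(iii) $\mathbb E[\hat\ell^{(t)}_m\mid\mathcal F_{t-1}]=\ell_m^{(t)}(x^{(t)})$ and $\mathbb E\|\hat\ell_m^{(t)}\|_*^2\le G^2$.

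Up to the normalization of $\psi_m$, conditions (i) and (iii) are those of [11], where the weather is constant. Condition (ii) imposes no relation between the costs on different days. A random weather is covered by conditioning, provided that (iii) holds given the whole sequence.

With $B=|\mathcal M|G\sqrt{2D}$, Assumption 1 gives

$$|\langle\ell^{(t)}(x),u-v\rangle|\le B\qquad\text{for all }x,u,v\in\mathcal X.\tag{2}$$

### B. Bayesian Wardrop equilibria of an epoch

The $k$-th *epoch* is $I_k=\{T,\dots,2T-1\}$, where $T=2^k$. For sequences indexed by $I_k$, write

$$\langle a,b\rangle_k=\frac1T\sum_{t\in I_k}\langle a^{(t)},b^{(t)}\rangle,\qquad\|a\|_k^2=\langle a,a\rangle_k.$$

The maps $\ell$, $c$ and $M$ act on such sequences day by day. The play during the epoch is denoted by $x$, and its edge flow by $y=Mx$.

A *level* is a vector $j\in\{0,\dots,k\}^{\mathcal M}$. At level $j$, the blocks of population $m$ are obtained by cutting $I_k$ into consecutive intervals of $2^{j_m}$ days. Let $\mathcal K(j)$ be the set of sequences $u:I_k\to\mathcal X$ in which each $u_m$ is constant on the blocks of population $m$. These are the strategy profiles of the game in which a day is drawn uniformly from $I_k$, and each population learns only which of its blocks contains it. An *equilibrium at level $j$* is a sequence $u\in\mathcal K(j)$ such that

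$$\langle\ell(u),v-u\rangle_k\ge0\qquad\text{for all }v\in\mathcal K(j).\tag{3}$$

In the routing game, (3) says that on each of its blocks, a population uses only paths of least average loss over that block. A solution exists because $\ell$ is continuous and $\mathcal K(j)$ is compact and convex [10].

Let $\mathbf 1$ be the all-ones vector. Level $0$ gives the Wardrop equilibrium of each day, and level $k\mathbf 1$ gives the Wardrop equilibrium of the averaged costs. Raising the level removes information: $\mathcal K(j+\mathbf 1)\subset\mathcal K(j)$.

To the exponents $\alpha=(\alpha_m)$ we associate the level

$$j=\lfloor k\alpha\rfloor,\qquad\text{so that}\qquad \tfrac12T^{\alpha_m}<2^{j_m}\le T^{\alpha_m}.$$

We write $x^\star$ for any equilibrium at this level, and $y^\star=Mx^\star$.

## III. THE PLAY BETWEEN TWO INFORMATION STRUCTURES

Fix $\epsilon\in(0,\frac12)$ and let $\mathcal A=[\epsilon,1-\epsilon]^{\mathcal M}$. The letter $C$ denotes constants that depend only on $|\mathcal M|$, $D$, $G$, $(\theta_m)$ and $\epsilon$, and on $\mu$, $L$, $\gamma$ where these appear. They have no other dependence on the weather or the dimension.

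### A. A two-sided estimate

A population barely moves during blocks much shorter than $T^{\alpha_m}$, and it has little regret on blocks much longer than $T^{\alpha_m}$. The next proposition, proved in the Appendix, expresses these two facts. It is the only property of (1) used in the upper bounds.

*Proposition 1:* Suppose that Assumption 1 holds. Let $\alpha\in\mathcal A$ and $j=\lfloor k\alpha\rfloor$. Let $h\ge0$ be an integer such that $j\pm h\mathbf 1$ are levels, and let $x^\pm$ be fixed equilibria at these levels. Then there is a random variable $d\ge0$ such that

$$\langle\ell(x^-),x-x^-\rangle_k\ge-d,\qquad \mathbb E\,d\le C2^{-h},\tag{4}$$

$$\mathbb E\langle\ell(x),x-x^+\rangle_k\le C\big(2^{-h}+2^{-\epsilon k}\big).\tag{5}$$

Unless stated otherwise, we take $h=\lceil\log_2k\rceil$ and $k\ge k_0$, where $k_0$ is such that $h+1\le\epsilon k$ from $k_0$ on. Then $j\pm h\mathbf 1$ are levels for every $\alpha\in\mathcal A$, and both error bounds are at most $C/k$.

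### B. Averaging over the exponents

The equilibria $x^-$ and $x^+$ can be far apart. We will show that this happens for few exponents.

A *chain* is a set consisting of all levels of the form $j+i\mathbf 1$, $i\in\mathbb Z$, for some fixed $j$. It has at most $k+1$ elements. A *diagonal segment* is a set $\sigma=\{\alpha^0+r\mathbf 1:r\in\mathbb R\}\cap\mathcal A$, and $\int_\sigma$ denotes integration with respect to $r$. A bound on all such integrals also bounds the integral over $\mathcal A$, by Fubini's theorem. The segment with $\alpha^0=0$ is the homogeneous case.

*Lemma 1:* Let $\delta(j)\ge0$ be defined at the levels $j$ for which $j\pm h\mathbf 1$ are levels. If the sum of $\delta$ over every chain is at most $\Gamma$, then $\int_\sigma\delta(\lfloor k\alpha\rfloor)\le\Gamma/k$ for every diagonal segment $\sigma$.

*Proof:* Write $r=(i+\tau)/k$ with $i\in\mathbb Z$ and $\tau\in[0,1)$. For fixed $\tau$, the levels $\lfloor k\alpha^0+\tau\mathbf 1\rfloor+i\mathbf 1$ are distinct elements of one chain. Sum over $i$, and integrate over $\tau$ using $dr=d\tau/k$. ■

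## IV. CONVERGENCE GUARANTEES UNDER ARBITRARY WEATHER

### A. Convex potentials

Suppose that each $\ell^{(t)}$ is the gradient of a convex function $f^{(t)}$. Define

$$\bar f(u)=\frac1T\sum_{t\in I_k}f^{(t)}(u^{(t)}),\qquad V(j)=\min_{u\in\mathcal K(j)}\bar f(u).$$

The equilibria at level $j$ are exactly the minimizers. Note that $\bar f(x)$ involves the flows actually played on each day, with no averaging of the iterates.

*Theorem 1:* Suppose that Assumption 1 holds and that the losses have convex potentials. Let $\mathcal E_k=|\bar f(x)-\bar f(x^\star)|$. There are functions $\Delta_k\ge0$, determined by the weather alone, such that for all $k\ge k_0$, all $\alpha\in\mathcal A$ and all diagonal segments $\sigma$,

$$\mathbb E\,\mathcal E_k\le C\Big(\Delta_k(\alpha)+\frac1k\Big),\qquad\int_\sigma\Delta_k\le C\,\frac{\ln k}{k}.$$

If the costs are separable and $L$-Lipschitz, the same holds for $\mathcal E_k=\|c(y)-c(y^\star)\|_k^2$.

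Since $k=\log_2T$, the averaged error is $\mathcal O(\ln\ln T/\ln T)$.

*Proof:* Let $j=\lfloor k\alpha\rfloor$ and $V^\pm=V(j\pm h\mathbf 1)$, so that $V^-\le V(j)\le V^+$. Set $\Delta_k(\alpha)=V^+-V^-$ and $Z=\bar f(x)-V^-+d$. By (4) and convexity,

$$Z\ \ge\ \bar f(x)-\bar f(x^-)-\langle\ell(x^-),x-x^-\rangle_k\ \ge\ 0.\tag{6}$$

Convexity also gives $\bar f(x)-V^+\le\langle\ell(x),x-x^+\rangle_k$. Hence, by (4) and (5),

$$\mathbb EZ\le V^+-V^-+C(2^{-h}+2^{-\epsilon k}).$$

Since $|\bar f(x)-V(j)|\le Z+d+V(j)-V^-$, we obtain

$$\mathbb E|\bar f(x)-V(j)|\le2(V^+-V^-)+C(2^{-h}+2^{-\epsilon k}).\tag{7}$$

This is the first bound.

Along a chain, $V$ is nondecreasing, and by (2) its total increase is at most $B$. In the sum of $V^+-V^-$ over the chain, each increment is counted at most $2h$ times. So this sum is at most $2hB$, and Lemma 1 gives the second bound.

Now let the costs be separable and $L$-Lipschitz. A nondecreasing $L$-Lipschitz function $\varphi$ satisfies

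$$\int_a^b(\varphi(u)-\varphi(a))\,du\ge\frac{(\varphi(b)-\varphi(a))^2}{2L}.$$

Applied to every edge and day in the middle term of (6), this gives $\|c(y)-c(y^-)\|_k^2\le2LZ$, where $y^-=Mx^-$. Since $x^\star\in\mathcal K(j-h\mathbf 1)$, the same argument with (3) in place of (4) gives $\|c(y^\star)-c(y^-)\|_k^2\le2L(V(j)-V^-)$. Therefore $\|c(y)-c(y^\star)\|_k^2\le4L(Z+\Delta_k(\alpha))$, and we take expectations. ■

### B. Strongly monotone costs without a potential

Let $|\cdot|$ be the Euclidean norm. We now suppose that, for all $t$ and all $u,v\in M\mathcal X$,

$$\langle c^{(t)}(u)-c^{(t)}(v),u-v\rangle\ge\mu|u-v|^2,\qquad|c^{(t)}(u)-c^{(t)}(v)|\le L|u-v|,\tag{8}$$

with $0<\mu\le L$. The equilibrium edge flow at each level is then unique. With $M=I$, this covers all strongly monotone games with Lipschitz loss fields. Define

$$\gamma^\star=\frac2\pi\arcsin\frac\mu L\in(0,1].$$

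There is no longer a value that increases along a chain, so the telescoping argument is not available. The following lemma replaces it, and is proved in the Appendix.

*Lemma 2:* Let $y_0,\dots,y_{P-1}$ and $c_0,\dots,c_{P-1}$ be vectors in a Euclidean space, and put $g_{il}=\langle c_i,y_l-y_i\rangle$. Suppose that for all $i,l$,

$$\langle c_i-c_l,y_i-y_l\rangle\ge\mu|y_i-y_l|^2,\qquad|c_i-c_l|\le L|y_i-y_l|,\qquad g_{il}\ge-B,$$

and that $g_{il}\ge0$ whenever $i<l$. Then for $0<\gamma<\gamma^\star$ and $n\ge1$,

$$\sum_{i=0}^{P-1-n}\big(g_{i,i+n}+|y_{i+n}-y_i|^2\big)\le C'Bn^2P^{1-\gamma},$$

where $C'$ depends only on $\mu$, $L$ and $\gamma$.

*Theorem 2:* Suppose that Assumption 1 and (8) hold. Let $\mathcal E_k=\|y-y^\star\|_k^2$. There are functions $\Delta_k\ge0$, determined by the weather alone, such that for all $\gamma\in(0,\gamma^\star)$, all $k\ge k_0$, all $\alpha\in\mathcal A$ and all diagonal segments $\sigma$,

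$$\mathbb E\,\mathcal E_k\le C\Big(\Delta_k(\alpha)+\frac1k\Big),\qquad\int_\sigma\Delta_k\le Ck^{-\gamma}.$$

*Proof:* Let $y^\pm=Mx^\pm$ and $g=\langle c(y^-),y^+-y^-\rangle_k$. By (3), $g\ge0$. Set

$$\Delta_k(\alpha)=g+\|y^+-y^-\|_k^2,\qquad\rho=\langle\ell(x),x-x^+\rangle_k.$$

By (8) and (4),

$$\begin{aligned}\mu\|y-y^-\|_k^2&\le\langle c(y),y-y^-\rangle_k-\langle c(y^-),y-y^-\rangle_k\\&\le\rho+\langle c(y),y^+-y^-\rangle_k+d\\&\le\rho+d+g+L\|y-y^-\|_k\|y^+-y^-\|_k.\end{aligned}$$

Young's inequality then gives

$$\frac\mu2\|y-y^-\|_k^2\le\rho+d+g+\frac{L^2}{2\mu}\|y^+-y^-\|_k^2.$$

We have $x^+\in\mathcal K(j)$ and $x^\star\in\mathcal K(j-h\mathbf 1)$. By (3), the same computation therefore applies to $x^\star$ in place of $x$, with $\rho$ and $d$ replaced by $0$. Combining the two estimates with $\mathbb E(\rho+d)\le C/k$ proves the first bound.

For the second bound, list the $P\le k+1$ levels of a chain in increasing order. Let $y_i$ be the equilibrium edge flow at the $i$-th level, and let $c_i=c(y_i)$. For the inner product $\langle\cdot,\cdot\rangle_k$, the hypotheses of Lemma 2 follow from (8), (2) and (3). Apply the lemma with $n=2h$ and an exponent $\gamma'\in(\gamma,\gamma^\star)$. Lemma 1 then gives $\int_\sigma\Delta_k\le Ch^2k^{-\gamma'}\le Ck^{-\gamma}$. ■

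### C. Almost sure convergence for almost every exponent

*Corollary 1:* Fix a weather as in Theorem 1 or Theorem 2. There is a set $N\subset(0,1)^{\mathcal M}$, determined by the weather, that has Lebesgue measure zero and meets every line parallel to $\mathbf 1$ in a set of length zero, with the following property. For all $\alpha\notin N$, all $(\theta_m)$, and all divergences and observations satisfying Assumption 1, almost surely as $K\to\infty$,

$$\sum_{k\le K}\mathcal E_k=\begin{cases}o(\ln^3K)&\text{in Theorem 1,}\\ o(K^{1-\gamma})\text{ for all }\gamma<\gamma^\star&\text{in Theorem 2.}\end{cases}$$

*Proof:* Let $a_k=\ln^3k$ in the first case. In the second, let $a_k=k^{1-\gamma}$ for a rational $\gamma\in(0,\gamma^\star)$. For each $\alpha$, the quantity $\Delta_k(\alpha)$ is defined for all large $k$ and does not depend on $\epsilon$. It is a step function of $\alpha$. Let $N$ be the set where $\sum_k\Delta_k(\alpha)/a_k$ diverges, for at least one rational $\gamma$ in the second case.

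By the two theorems, the second applied with an exponent larger than $\gamma$, the series $\sum_{k\ge k_0}\Delta_k/a_k$ has a finite integral over every diagonal segment. Letting $\epsilon\to0$ and using Fubini's theorem shows that $N$ is null in both senses.

For $\alpha\notin N$, the series $\sum_{k\ge2}\mathcal E_k/a_k$ has finite expectation, so it converges almost surely. Kronecker's lemma gives $\sum_{k\le K}\mathcal E_k=o(a_K)$. ■

In particular, $\mathcal E_k\to0$ along a set of epochs of density one. In the setting of Theorem 1, the number of epochs before day $T$ whose error exceeds a given tolerance is $o((\ln\ln T)^3)$, out of $\log_2T$.

The mean square bounds also give a statement about individual days. For separable Lipschitz costs, Markov's inequality shows that the days on which some travel time differs from its equilibrium value by more than a given tolerance have logarithmic density zero. Under (8), the same is true of the edge flows.

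## V. EXAMPLES AND LOWER BOUNDS

### A. Realizing a prescribed information structure

Let $\mathcal M=\{1,\dots,n\}$ and $\alpha_1>\dots>\alpha_n$. Consider a Bayesian game whose state $\omega=(\omega_1,\dots,\omega_{n+1})$ consists of independent uniform strings of $q$ bits. Each state has a convex potential $f_\omega$, and population $m$ observes $\omega_1,\dots,\omega_m$. Let $v^\star$ be the least expected potential in this game.

Choose numbers $1>a_1>\alpha_1>a_2>\dots>\alpha_n>a_{n+1}>0$, and let $\nu>0$ be smaller than every gap in this list. Say that the binary digit of weight $2^p$ is in position $p$. On day $t\in I_k$, for large $k$, let $\omega_m$ be the $q$ digits of $t$ from position $\lfloor a_mk\rfloor$ upward.

Take $h=\lfloor\nu k\rfloor$. At the levels $j\pm h\mathbf 1$, population $m$ sees $\omega_1,\dots,\omega_m$, together with some digits that do not affect the weather. By Jensen's inequality, averaging a profile over all such irrelevant digits does not increase $\bar f$. Hence $V^-=V^+=v^\star$. Inequality (7) holds for this $h$, and gives

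$$\mathbb E|\bar f(x)-v^\star|=\mathcal O(T^{-\min(\nu,\epsilon)}).$$

So every such Bayesian game is a limit of learning. When the time scales of the weather are separated from those of the learners, the rate is polynomial and there are no exceptional epochs.

### B. Two parallel links

Consider one population of unit mass on two parallel links, with costs $1+s_t$ and $1-s_t$, where $s_t\in\{-1,0,1\}$. The population observes its losses exactly and uses $\psi=\frac12|\cdot|^2$ with $\theta\le\frac18$. Let $\mathcal E_k=|\bar f(x)-\bar f(x^\star)|$.

*Theorem 3:* In this game:

(a) there are a weather and a constant $\kappa_0>0$ such that, for every $\alpha\in(0,1)$, $\mathcal E_k\ge\kappa_0\ln k/k$ for all large $k$;

(b) for every $\alpha\in(0,1)$, there is a weather such that $\mathcal E_k\ge\frac78$ for all $k\ge1$;

(c) there is a weather such that, for every $\alpha\in(0,1)$, $\mathcal E_k\ge\frac78$ for infinitely many $k$.

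Thus the rate in Theorem 1 is exact, and neither exceptional set in Corollary 1 can be removed.

*Proof:* Let $z_t\in[-1,1]$ be the flow on the first link minus the flow on the second. Then $f^{(t)}=1+s_tz_t$. On each block, the equilibrium achieves $\sum s_tz_t=-|\sum s_t|$. On $I_k$, the play satisfies

$$|z_{t+1}-z_t|\le2\theta T^{-\alpha}\le v,\qquad\text{where }v=2^{-j}/4.$$

A *dipole of width $n$* is a run of $2n$ days with $s_t=1$ on the first $n$ and $s_t=-1$ on the others. Pairing day $t$ with day $t+n$ shows that, on a dipole, the play satisfies

$$\Big|\sum s_tz_t\Big|\le vn^2.\tag{9}$$

(b) Fill $I_k$ with dipoles of width $2^j$, where $j=\lfloor k\alpha\rfloor$. Then $\bar f(x^\star)=0$, while $\bar f(x)\ge\frac78$ by (9).

(c) For $i!\le k<(i+1)!$, fill $I_k$ with dipoles of width $2^{k-i!}$. Fix $\alpha$. The integer $k-\lfloor k\alpha\rfloor$ grows from $0$ to infinity in steps of $0$ or $1$, so it equals $i!$ for some $k$. This $k$ satisfies $i!\le k\le i!/(1-\alpha)$, which is below $(i+1)!$ for large $i$. In that epoch, the weather is the one used in (b).

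(a) Let $Q\ge4$ be the least power of two with $Q\log_2Q\ge k$, so that $Q=\mathcal O(k/\ln k)$. Put $n_i=T/Q^i$. We define the weather on $I_k$ recursively.

The epoch itself is a *live interval* of generation $0$. A live interval of generation $i$ has length $n_i$. If $n_i<Q$, set $s_t=0$ on it. Otherwise, cut it into $Q$ equal parts. The two middle parts form a dipole of width $n_{i+1}$, and the other $Q-2$ parts are live intervals of generation $i+1$. The sum of $s_t$ over any live interval is zero.

Fix $\alpha$, take $k$ so large that $2^j\ge Q$, and choose $i$ with $n_{i+1}\le2^j<n_i$. Outside the live intervals of generation $i$, the sign $s_t$ is constant on each block, so the equilibrium does at least as well as the play there.

Inside one of these live intervals, the two halves of the central dipole lie in different blocks. The equilibrium therefore achieves $\sum s_tz_t=-2n_{i+1}$. The interval contains at most $Q^p$ dipoles of width $n_{i+1}Q^{-p}$, for each $p\ge0$. By (9), the play achieves at least

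$$-\sum_{p\ge0}Q^p\,v\,(n_{i+1}Q^{-p})^2\ \ge\ -2vn_{i+1}^2\ \ge\ -\tfrac12n_{i+1}.$$

There are $(Q-2)^i$ such intervals, and $i\le k/\log_2Q\le Q$. Hence

$$\mathcal E_k\ge\frac{(Q-2)^in_{i+1}}T=\frac{(1-2/Q)^i}{Q}\ge\frac1{16Q}.\qquad■$$

### C. The arcsine exponent

By scaling, we may take $L=1$. The construction uses a classical Toeplitz matrix whose symbol has one jump; see [3].

*Theorem 4:* Let $0<\mu<L=1$ and $k\ge1$. Consider the general model with one population, $M=I$, $\mathcal X$ the Euclidean ball of radius $2/\mu$ in $\mathbb R^k$, $\psi=\frac12|\cdot|^2$, exact observations and $\theta\le\mu$. There is a weather satisfying (8) and Assumption 1, with $G=3/\mu$ and $D=8/\mu^2$, such that for every $\alpha\in(0,1)$,

$$\|x-x^\star\|_k^2\ge\frac{1-\alpha}4\,k^{-\gamma^\star}.$$

*Proof:* Let $\beta=\frac1\pi\arccos\mu$, so that $\gamma^\star=1-2\beta$. For $0\le p,q<k$, define

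$$A_{pq}=\frac{\sin\pi\beta}{\pi(\beta+q-p)}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\beta(\phi-\pi)}e^{\mathrm i(q-p)\phi}\,d\phi.$$

The function $e^{\mathrm i\beta(\phi-\pi)}$ has modulus $1$ and real part at least $\mu$. By Parseval's identity, $|Au|\le|u|$ and $\langle Au,u\rangle\ge\mu|u|^2$ for all $u\in\mathbb R^k$.

Let $b=k^{-1/2}\mathbf 1$. Let $S_t$ be the diagonal matrix whose $p$-th entry is $+1$ or $-1$, according to whether the binary digit of $t$ in position $k-1-p$ is $0$ or $1$. The weather is

$$c^{(t)}(u)=S_t(AS_tu-b).$$

It satisfies (8) and the stated bounds.

*The equilibrium.* Let $n=k-1-j$. A block determines the entries $0,\dots,n$ of $S_t$, and the other entries average to zero on it. Define $\xi\in\mathbb R^k$ by $\xi_q=0$ for $q>n$ and by the partial fraction expansion

$$1-\prod_{p=0}^n\frac{\zeta-p}{\zeta-p-\beta}=\sqrt k\,\frac{\sin\pi\beta}\pi\sum_{q=0}^n\frac{\xi_q}{\beta+q-\zeta}.$$

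Setting $\zeta=p$ shows that $(A\xi)_p=b_p$ for $p\le n$. Hence $\mu|\xi|^2\le\langle b,\xi\rangle$, and $|\xi|\le1/\mu$. The sequence $S_t\xi$ thus belongs to $\mathcal K(j)$. Its loss $S_t(A\xi-b)$ vanishes in coordinates $0,\dots,n$ and averages to zero on every block. So it is the equilibrium $x^\star$.

Comparing residues at $\zeta=n+\beta$, and using $1+\beta/l\ge(1+1/l)^\beta$, gives

$$\xi_n=\frac1{\sqrt k}\,\frac{\pi\beta}{\sin\pi\beta}\prod_{l=1}^n\Big(1+\frac\beta l\Big)\ge\frac{(n+1)^\beta}{\sqrt k}.\tag{10}$$

*The play.* For $\eta\le\mu$, the matrix $I-\eta S_tAS_t$ has norm at most $\sqrt{1-2\eta\mu+\eta^2}\le1-\eta\mu/2$. It follows that $u\mapsto u-\eta c^{(t)}(u)$ maps $\mathcal X$ into itself, so (1) is an unprojected gradient step.

Let $e_t=|x^{(t)}-x^{\star(t)}|$. Coordinate $n$ of $c^{(t)}(x^{\star(t)})$ is zero, so coordinate $n$ of the play moves by at most $\eta_te_t\le2^{-j}e_t$ on day $t\in I_k$. Meanwhile, coordinate $n$ of $x^\star$ alternates between $\xi_n$ and $-\xi_n$ from one block to the next.

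Group the blocks into consecutive pairs $J,J'$. For each $t\in J$,

$$2\xi_n\le e_t+e_{t+2^j}+2^{-j}\sum_{\tau\in J\cup J'}e_\tau.$$

Summing over $t\in J$ shows that the mean of $e_\tau$ on $J\cup J'$ is at least $\xi_n/2$. By Jensen's inequality, $\|x-x^\star\|_k^2\ge\xi_n^2/4$. The claim follows from (10), since $n+1\ge(1-\alpha)k$ and $2\beta<1$. ■

## VI. CONCLUSION

When the perturbations of a routing game persist, the learning rates determine where the traffic goes as well as how fast it gets there. For any bounded weather fixed in advance, and almost any exponents, the populations behave on most epochs as in a Bayesian equilibrium in which population $m$ knows the weather at resolution $T^{\alpha_m}$. We proved this at the level of potentials for convex potential games, of travel times for separable Lipschitz costs, and of edge flows for strongly monotone Lipschitz costs.

The results do not cover weather that reacts to the flows, and by Theorem 3(b) they fail if the weather is tuned to the exponents. They make no claim about path flows, which need not be unique at equilibrium. Finally, the lower bound of Theorem 4 uses a dimension that grows with the epoch. We do not know whether the exponent $\frac2\pi\arcsin\frac\mu L$ can be improved on a fixed network.

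## APPENDIX

### A. Proof of Proposition 1

On $I_k$ we have $\frac12\theta_mT^{-\alpha_m}\le\eta^m_t\le\theta_mT^{-\alpha_m}$. We use two standard inequalities for the update (1):

$$\|x_m^{(t+1)}-x_m^{(t)}\|\le\eta_t^m\|\hat\ell^{(t)}_m\|_*,\tag{11}$$

$$\langle\hat\ell_m^{(t)},x_m^{(t)}-u\rangle\le\frac{D_{\psi_m}(u,x_m^{(t)})-D_{\psi_m}(u,x_m^{(t+1)})}{\eta_t^m}+\frac{\eta_t^m}2\|\hat\ell_m^{(t)}\|_*^2\qquad(u\in\mathcal X_m).\tag{12}$$

The first follows by testing the optimality condition of (1) at $x_m^{(t)}$ and using strong convexity. The second is Lemma 2.1 of [13]; see also the Appendix of [11].

*Proof of (4):* Define $\tilde x\in\mathcal K(j-h\mathbf 1)$ by freezing each $x_m$ at its value on the first day of each block of length $2^{j_m-h}$. These blocks have length at most $2^{-h}T^{\alpha_m}$, so (11) gives $\mathbb E\|x_m^{(t)}-\tilde x_m^{(t)}\|\le\theta_mG2^{-h}$. Set

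$$d=\frac GT\sum_{t\in I_k}\sum_m\|x_m^{(t)}-\tilde x_m^{(t)}\|.$$

Then $\mathbb Ed\le C2^{-h}$. By (3), $\langle\ell(x^-),\tilde x-x^-\rangle_k\ge0$. By Assumption 1(ii), $|\langle\ell(x^-),x-\tilde x\rangle_k|\le d$. Adding these gives (4). ■

*Proof of (5):* Let $J$ be a block of population $m$ at level $j+h\mathbf 1$, so that $|J|\ge2^{h-1}T^{\alpha_m}$. On $J$, the sequence $x_m^+$ equals a deterministic point $u$. Sum (12) over $J$. Since $1/\eta_t^m$ is increasing and $0\le D_{\psi_m}\le D$, summation by parts bounds the sum of the first terms by

$$\frac{D}{\min_{t\in J}\eta_t^m}\le\frac{2DT^{\alpha_m}}{\theta_m}.$$

Taking expectations with Assumption 1(iii) gives

$$\frac1{|J|}\sum_{t\in J}\mathbb E\langle\ell_m^{(t)}(x^{(t)}),x_m^{(t)}-u\rangle\le\frac{4D}{\theta_m}2^{-h}+\frac{\theta_mG^2}2T^{-\alpha_m}.$$

Average over the blocks and sum over $m$. ■

### B. Proof of Lemma 2

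*Proof:* Since $0<\gamma<1$, we can write $(1-z)^\gamma=1-\sum_{n\ge1}w_nz^n$ for $|z|\le1$, where

$$w_n=\frac\gamma n\prod_{l=1}^{n-1}\Big(1-\frac\gamma l\Big)>0.$$

These weights sum to $1$ and satisfy

$$w_n\ge\frac{\gamma(1-\gamma)}{n^2},\qquad\sum_{n\ge p}w_n=\prod_{l=1}^{p-1}\Big(1-\frac\gamma l\Big)\le p^{-\gamma}.\tag{13}$$

The first bound uses $1-\gamma/l\ge1-1/l$ for $l\ge2$. The second uses $1-\gamma/l\le(1+1/l)^{-\gamma}$.

Extend $(y_i)$ and $(c_i)$ to all integers with period $P$, and extend $g_{il}$ accordingly. For $P$-periodic sequences $a,b$, define

$$\mathcal B(a,b)=\sum_{i=0}^{P-1}\sum_{n\ge1}w_n\langle a_i,b_i-b_{i+n}\rangle.$$

By periodicity,

$$\mathcal B(a,a)=\frac12\sum_{i=0}^{P-1}\sum_{n\ge1}w_n|a_i-a_{i+n}|^2.\tag{14}$$

We bound $\mathcal B(c,y)$ from below using monotonicity, and from above using the signs of the $g_{il}$.

*Lower bound.* For each $P$-th root of unity $z$, let $\hat a(z)=P^{-1/2}\sum_{i=0}^{P-1}a_iz^{-i}$. With the Hermitian product taken conjugate-linear in its first argument, Parseval's identity gives

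$$\mathcal B(a,b)=\sum_z(1-z)^\gamma\langle\hat a(z),\hat b(z)\rangle,\qquad\mathcal B(a,a)=\sum_z\operatorname{Re}\big[(1-z)^\gamma\big]\,|\hat a(z)|^2.$$

Since $\operatorname{Re}(1-z)\ge0$, the argument of $(1-z)^\gamma$ is at most $\pi\gamma/2$ in absolute value. Hence $|1-z|^\gamma\le\operatorname{Re}[(1-z)^\gamma]/\cos(\pi\gamma/2)$, and the Cauchy–Schwarz inequality yields

$$|\mathcal B(a,b)|\le\frac{\sqrt{\mathcal B(a,a)\,\mathcal B(b,b)}}{\cos(\pi\gamma/2)}.\tag{15}$$

Let $\lambda=L^2/\mu$ and $r_i=c_i-\lambda y_i$. For all $i,l$, the hypotheses give

$$|r_i-r_l|^2\le(L^2-2\lambda\mu+\lambda^2)|y_i-y_l|^2=\lambda^2\cos^2(\pi\gamma^\star/2)\,|y_i-y_l|^2.$$

By (14), $\mathcal B(r,r)\le\lambda^2\cos^2(\pi\gamma^\star/2)\,\mathcal B(y,y)$. With (15), this gives

$$\mathcal B(c,y)=\lambda\mathcal B(y,y)+\mathcal B(r,y)\ge\kappa\,\mathcal B(y,y),\qquad\kappa=\lambda\Big(1-\frac{\cos(\pi\gamma^\star/2)}{\cos(\pi\gamma/2)}\Big).\tag{16}$$

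We have $\kappa>0$ because $\gamma<\gamma^\star$.

*Upper bound.* By definition, $\mathcal B(c,y)=-\sum_{i=0}^{P-1}\sum_{n\ge1}w_ng_{i,i+n}$. By (13), the pairs with $i+n\ge P$ have total weight at most

$$\sum_{p=1}^Pp^{-\gamma}\le\frac{P^{1-\gamma}}{1-\gamma},$$

and on these pairs $-g_{i,i+n}\le B$. Combining this with (14) and (16) gives

$$\sum_{0\le i<i+n<P}w_n\Big(g_{i,i+n}+\frac\kappa2|y_{i+n}-y_i|^2\Big)\le\frac{BP^{1-\gamma}}{1-\gamma}.$$

Every term on the left is nonnegative. Keeping a single value of $n$ and using the lower bound on $w_n$ in (13) proves the lemma. ■
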